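\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\pn{p_{\mathrm n}}
\def\pd{p_{\mathrm d}}
\def\mn{{m_{\mathrm n}}}
\def\md{{m_{\mathrm d}}}
\def\En{\mathrm{E}_{\mathrm n}}
\def\Ed{\mathrm{E}_{\mathrm d}}
\def\Vn{\mathrm{V}_{\mathrm n}}
\def\Vd{\mathrm{V}_{\mathrm d}}
\def\Vc{V_{\mathrm{conj}}}
\def\Ve{V_{\mathrm{eff}}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\X{\mathcal{X}}
\def\Lt{\mathcal{L}_\theta}
\def\g{\mathfrak{g}}
\def\h{\mathfrak{h}}
\def\one{\mathbf{1}}
\def\dd{\mathrm{d}}

\title{Classification of $f$-divergences with efficient variational estimators
under semiparametric density-ratio models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
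\maketitle

\begin{abstract}
The variational, or conjugate, estimator of an $f$-divergence substitutes a fitted
density ratio into the Fenchel lower bound. We determine all analytic $f$ for which this
estimator attains the semiparametric information bound in some smooth density-ratio
model, of finite or infinite dimension. Unless the model leaves the link function
completely free, one must have
$f''(r)=(ar^{\alpha}+br^{-\alpha})/\{r(1+\rho r)\}$, where $\rho$ is the ratio of the
sample sizes, and every such convex $f$ occurs. The Kullback--Leibler and Pearson
divergences are excluded, and the squared Hellinger distance is the only divergence that
qualifies for two values of $\rho$. For three or more samples and finite-dimensional
models of full range, the exponent $\alpha$ is no longer free. With equal sample sizes,
exactly three symmetric divergences remain: Jensen--Shannon, Hellinger and
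arithmetic--geometric. Without symmetry, efficiency for all sample proportions
characterizes the weighted sums of pairwise squared Hellinger distances.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We ask which $f$-divergences can be estimated efficiently through their variational
representation when a model for the density ratio is available. Let $\pn$ and $\pd$ be
probability densities on a space $\X$, with ratio $r=\pn/\pd$ and expectations $\En$ and
$\Ed$. The $f$-divergence \cite{AS,Cs} associated with a convex function $f$ is
$D_f=\Ed[f(r)]$. Since $f$ lies above its tangents, every positive function $s$ satisfies
\begin{align}
 D_f\ \ge\ \Ed[f(s)-sf'(s)]+\En[f'(s)],
 \label{eq:fenchel}
\end{align}
with equality at $s=r$. The \emph{conjugate estimator} is the empirical version of the
right-hand side, with a fitted ratio in place of $s$.

Keziou \cite{Kez} and Broniatowski and Keziou \cite{BK} have developed estimators of this
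kind for parametric models, Keziou and Leoni-Aubin \cite{KL} for density-ratio models,
and Nguyen et al.~\cite{NWJ} for non-parametric classes. One attraction is that
\eqref{eq:fenchel} remains valid when the model is wrong. The variance, however, can be
very large; see Song and Ermon \cite{SE} and Bach \cite{Bach}. Ruderman et
al.~\cite{Rud} and Birrell et al.~\cite{BKP} have proposed tighter representations.
Without a model, the variance of the leading term of the conjugate estimator is the
non-parametric efficiency bound, whose attainment has been studied by Berrett and
Samworth \cite{BS}.

Within a model, one can often do better. Building on Qin \cite{Qin}, Kanamori, Suzuki and
Sugiyama \cite{KSS} have constructed an estimator of $D_f$ of minimum asymptotic
variance in a large class. They also found a sufficient condition for the conjugate
estimator to be optimal, and verified it twice: for mutual information under exponential
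models, and for a skewed Kullback--Leibler (KL) divergence under linear models. Chen and
Santos \cite{CS} have described in general when a model can lower the variance of an
estimator. Recently, Ma et al.~\cite{MZL} have expressed this gain as a projection
residual for entropic transport costs under exponential density-ratio models.

These criteria decide whether a given model helps for a given functional. To our
knowledge, it has not been asked for which divergences they can be met by any model at
all. The two examples of \cite{KSS} might suggest that each $f$ has a matching model. We
show that very few do, and we list them.

The proofs rest on the observation that the efficiently estimated divergences correspond
to monotone elements of a Lie algebra of vector fields on the line of log-ratios.
Finite-dimensional Lie algebras on the line were classified by Lie (see \cite{ES}), and
Glutsyuk and Rybnikov \cite{GR} have proved a related density theorem on the circle. To
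cover infinite-dimensional models, we use the spectral synthesis theorem of Schwartz
\cite{Sch}. With more than two samples we meet the root vector fields of Demazure
\cite{Dem}; see also Arzhantsev et al.~\cite{ALS}, and Azad et al.~\cite{ABM} on
semisimple algebras of maximal rank. Our root computation is of the same kind as theirs.

Section~\ref{sec:model} fixes the model and the notation, and Section~\ref{sec:loss}
computes the efficiency loss. Sections~\ref{sec:two} and \ref{sec:multi} contain the main
results: the complete classification for two samples (Theorem~\ref{thm:two}), and two
classifications for three or more samples (Theorems~\ref{thm:sym} and \ref{thm:design}).
We conclude in Section~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{Estimation of density ratio and $f$-divergence}
\label{sec:model}
Let $\X$ be a metric space. We observe independent i.i.d.\ samples
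$x^{(\mathrm n)}_1,\dots,x^{(\mathrm n)}_{\mn}$ from $\pn$ and
$x^{(\mathrm d)}_1,\dots,x^{(\mathrm d)}_{\md}$ from $\pd$, where the densities are taken
with respect to an arbitrary Borel measure. We put $m=\mn\md/(\mn+\md)$ and keep
$\rho=\mn/\md\in(0,\infty)$ fixed in the limit. The only restriction on the pair is
\begin{align}
 \log r(x)=u_\theta(x):=c+\phi(x;\beta),\qquad \theta=(c,\beta)\in\Theta=\R\times B,
 \label{eq:model}
\end{align}
where $B$ is a non-empty open subset of a Banach space. The free intercept is the
normalizing constant, as in \cite{Qin}. Let $Du_\theta[\xi]$ be the derivative in the
direction $\xi$, and let $\Lt$ be the linear space of all functions $Du_\theta[\xi]$.
In finite dimension, $\Lt$ is spanned by the components of $\nabla_\theta\log r$. It
contains the constants and does not depend on $c$.

\begin{assumption}
\label{as:model}
The model \eqref{eq:model} has the following properties.
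\begin{description}
 \item[{\rm (a)}] Each $u_\theta$ is continuous and non-constant.
 \item[{\rm (b)}] For each compact $K\subset\X$, the map
  $\theta\mapsto u_\theta|_K\in C(K)$ is of class $C^2$.
 \item[{\rm (c)}] For each $\theta$ there are a compact set $K$ and $\kappa>0$ such that
  $\sup_K|Du_\theta[\xi]|\ge\kappa\|\xi\|$ for all $\xi$.
\end{description}
\end{assumption}

\begin{remark}
\label{rem:closed}
Constant ratios are left out because the first-order variances vanish at $\pn=\pd$. In
finite dimension, (c) says that the components of $\nabla_\theta\log r$ are linearly
independent. In general, (c) implies that $\Lt$ is closed under uniform convergence on
compact sets. Indeed, a limit agrees with some $Du_\theta[\xi]$ on each compact
$K'\supset K$, and its values on $K$ determine $\xi$.
\end{remark}

Let $\mathcal F$ be the set of real-analytic convex functions $f\not\equiv0$ on
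$(0,\infty)$ with $f(1)=f'(1)=0$. Given a fitted ratio $\hat r$, the conjugate estimator
is
\[
 \widehat D_f=\frac1\md\sum_{i=1}^{\md}\{f(\hat r)-\hat rf'(\hat r)\}(x_i^{(\mathrm d)})
 +\frac1\mn\sum_{j=1}^{\mn}f'(\hat r(x_j^{(\mathrm n)})).
\]
The right-hand side of \eqref{eq:fenchel} is stationary at $s=r$. Under the usual
regularity conditions the error of $\hat r$ therefore has no first-order effect
\cite{KSS}, and $\sqrt m(\widehat D_f-D_f)$ has asymptotic variance
\[
 \Vc=\frac{\rho\,\Vd[f(r)-rf'(r)]+\Vn[f'(r)]}{1+\rho},
\]
where $\Vd$ and $\Vn$ denote variances. Let $\Ve$ be the semiparametric information
bound for $D_f$ under \eqref{eq:model}, on the same scale \cite[Chapter~25]{vdV}. Our
results compare these two numbers, so they do not depend on how $\hat r$ is obtained.

We say that the conjugate estimator is \emph{efficient in the model} if $\Vc=\Ve$ at
every compactly supported pair satisfying \eqref{eq:model}. Let
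$\mathcal E_\rho\subset\mathcal F$ be the set of $f$ with this property.

\section{Efficiency loss of conjugate estimator}
\label{sec:loss}
For $f\in\mathcal F$, define a function of $t=\log r$ by
\begin{align}
 g_{f,\rho}(t)=(1+\rho r)f'(r)-\rho f(r),\qquad\text{so that}\qquad
 g_{f,\rho}'(t)=r(1+\rho r)f''(r).
 \label{eq:g}
\end{align}
Thus the convexity of $f$ is the monotonicity of $g_{f,\rho}$.

\begin{lemma}
\label{lem:loss}
Under Assumption~\ref{as:model}, every compactly supported pair in the model satisfies
\begin{align}
 \Vc-\Ve=\frac1{1+\rho}\,\inf_{h\in\Lt}
 \En\!\left[\frac{(g_{f,\rho}\circ u_\theta-h)^2}{1+\rho r}\right].
 \label{eq:loss}
\end{align}
Moreover, $f\in\mathcal E_\rho$ if and only if
\begin{align}
 g_{f,\rho}\circ u_\theta\in\Lt\qquad\text{for all }\theta\in\Theta.
 \label{eq:tangent}
\end{align}
\end{lemma}

Appendix~1 contains the proof. Formula \eqref{eq:loss} is a standard projection identity
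(compare \cite{MZL}), and \eqref{eq:tangent} is the sufficient condition of
\cite[Section~4]{KSS}. Its necessity needs an argument, because many $u_\theta$ are not
the log-ratio of any pair of probability densities.

In finite dimension, $\Ve$ is attained by the optimal estimator of \cite{KSS}. The two
terms in its expansion are $f-rf'+re$ and $f'-e$, where
$e=(g_{f,\rho}\circ u_\theta-h)/(1+\rho r)$ and $h$ is the minimizer in \eqref{eq:loss}.
For such models we also use \eqref{eq:loss} without compact support, provided that the
second moments involved are finite.

The loss is shared by all asymptotically linear estimators that retain the lower-bound
property. Suppose that the error of an estimator is the sum of the sample means of
centered square-integrable functions $\psi_{\mathrm d}$ and $\psi_{\mathrm n}$, up to
$o_p(m^{-1/2})$. Perturb the densities to $\pd(1+s_{\mathrm d}/\sqrt m)$ and
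$\pn(1+s_{\mathrm n}/\sqrt m)$, where $s_{\mathrm d},s_{\mathrm n}$ are bounded and
centered, and may lead out of the model. By Le Cam's third lemma, $\sqrt m$ times the
error has a normal limit with mean
\[
 \Ed[(\psi_{\mathrm d}-f(r)+rf'(r))s_{\mathrm d}]
 +\En[(\psi_{\mathrm n}-f'(r))s_{\mathrm n}].
\]
If this mean is never positive, then it is always zero, and the asymptotic variance is
$\Vc$. This familiar argument (see \cite{CS}) shows that efficiency throughout the model
is compatible with the absence of upward bias near it only if $f\in\mathcal E_\rho$.

\begin{example}[size of the loss for KL-divergence]
Take $\pd=N(0,1)$, $\pn=N(\delta,1)$, $\rho=1$, the model $u=c+\beta x$, and
$f(r)=r-1-\log r$. Then $D_f=\delta^2/2$ and $g_{f,1}(t)=1+t-e^{-t}$. Under the measure
$\mu=\pn/(1+r)$, the variable $u$ has the even density
$e^{-\delta^2/8}\varphi_\delta(t)/\{2\cosh(t/2)\}$, where $\varphi_\delta$ is the
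$N(0,\delta^2)$ density. Put $\mu_j=\int u^j\,d\mu$. The $\mu$-integrals of $e^{-u}$,
$ue^{-u}$ and $e^{-2u}$ are $1-\mu_0$, $-\delta^2/2$ and $e^{\delta^2}-1+\mu_0$.
Projection onto the orthogonal functions $1$ and $u$ gives
\[
 2\Vc=\delta^2-1+e^{\delta^2},\qquad
 2\Ve=\delta^2-2+\frac1{\mu_0}+\frac{\delta^4}{4\mu_2}.
\]
As $\delta\to\infty$, both $\mu_0$ and $\mu_2$ are of order $\delta^{-1}e^{-\delta^2/8}$.
Hence $\Vc\asymp e^{2D_f}$, whereas $\Ve\asymp D_f^{5/2}e^{D_f/4}$.
\end{example}

\section{Classification of $f$-divergences}
\label{sec:two}
In view of \eqref{eq:tangent}, we attach to the model the linear space
\begin{align}
 \g=\{\,g\in C(\R)\ :\ g\circ u_\theta\in\Lt\ \text{ for all }\theta\in\Theta\,\}.
 \label{eq:algebra}
\end{align}
It depends on neither $f$ nor $\rho$. We call the model \emph{link-free} if $\g=C(\R)$,
that is, if it allows every transformation of the log-ratio to first order. The
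unrestricted model is link-free. A model of dimension $d$ can be link-free only if each
$u_\theta$ takes at most $d$ values. In particular, no finite-dimensional model on a
connected space is link-free.

\begin{lemma}
\label{lem:lie}
Under Assumption~\ref{as:model}, the space $\g$ contains the constants, is invariant
under translations, and is closed under locally uniform convergence. If $g,h\in\g$ are
smooth, then $[g,h]:=gh'-hg'$ belongs to $\g$.
\end{lemma}

This lemma is also proved in Appendix~1. For $\alpha\in\R$, let
$f_{\alpha,\rho}\in\mathcal F$ be defined by
\[
 f_{\alpha,\rho}''(r)=\frac{r^{\alpha}}{r(1+\rho r)}.
\]

\begin{theorem}
\label{thm:two}
Under Assumption~\ref{as:model}, exactly one of the following statements holds. The case
and the exponent $\alpha$ do not depend on $\rho$.
\begin{description}
 \item[{\rm (i)}] $\mathcal E_\rho$ is empty.
 \item[{\rm (ii)}] $\mathcal E_\rho=\{af_{\alpha,\rho}: a>0\}$ for some $\alpha\in\R$.
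 \item[{\rm (iii)}] $\mathcal E_\rho=\{af_{\alpha,\rho}+bf_{-\alpha,\rho}:
   a,b\ge0,\ a+b>0\}$ for some $\alpha>0$.
 \item[{\rm (iv)}] The model is link-free, and $\mathcal E_\rho=\mathcal F$.
\end{description}
Every case occurs, with every indicated value of $\alpha$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loss}, $f\in\mathcal E_\rho$ means $g_{f,\rho}\in\g$. If $\g$ contains
no non-constant monotone function, we have (i). If $\g=C(\R)$, we have (iv). Assume
neither. We claim that $\g$ is one of the linear spans
\begin{align}
 \langle1,t\rangle,\qquad \langle1,t,t^2\rangle,\qquad
 \langle1,e^{\alpha t}\rangle,\qquad \langle1,e^{\alpha t},e^{-\alpha t}\rangle,
 \qquad \alpha\in\R\setminus\{0\}.
 \label{eq:list}
\end{align}

Let $\g_\C=\g+i\g$. The theorem of Schwartz \cite{Sch} states that a proper closed
translation-invariant subspace of $C(\R;\C)$ is the closed span of the functions
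$t^ne^{\lambda t}$ that it contains. Put $\Lambda=\{\lambda\in\C:e^{\lambda t}\in\g_\C\}$.
This set is invariant under complex conjugation.

By the Hahn--Banach theorem, a non-zero measure $\nu$ supported in some interval $[-R,R]$
annihilates $\g_\C$. The entire function $L(z)=\int e^{zt}d\nu(t)$ is not identically
zero. If $t^ne^{\lambda t}\in\g_\C$, then translation invariance gives
$t^je^{\lambda t}\in\g_\C$ for $j\le n$, so $L$ has a zero of order greater than $n$ at
$\lambda$. Thus $\Lambda$ has no accumulation point, and $n$ is bounded for each
$\lambda$.

The function $e^{-Rz}L(z)$ is bounded in the right half-plane, so its zeros there satisfy
the Blaschke condition $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. The left half-plane is
treated in the same way. Consequently, $\Lambda$ contains no infinite progression
$\mu,\mu+\lambda,\mu+2\lambda,\dots$ with $\operatorname{Re}\lambda\ne0$. On the other
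hand, $[e^{\lambda t},e^{\mu t}]=(\mu-\lambda)e^{(\lambda+\mu)t}$ shows that
\begin{align}
 \lambda,\mu\in\Lambda,\quad\lambda\ne\mu\quad\Longrightarrow\quad\lambda+\mu\in\Lambda.
 \label{eq:sum}
\end{align}
We distinguish three cases.

First, suppose that $t\in\g$. Since
$[t,t^ne^{\lambda t}]=\{\lambda t^{n+1}+(n-1)t^n\}e^{\lambda t}$, the boundedness of $n$
forces $\Lambda=\{0\}$. Thus $\g$ consists of the polynomials up to some degree $n$. The
identity $[t^2,t^n]=(n-2)t^{n+1}$ gives $n\le2$.

Second, suppose that $t\notin\g$ and that some $\lambda\in\Lambda$ has
$\operatorname{Re}\lambda\neq0$. Let $\mu\in\Lambda\setminus\{0\}$. By \eqref{eq:sum},
the progression $\mu+n\lambda$ stays in $\Lambda$ unless one of its terms equals
$\lambda$. Hence $\mu$ is an integer multiple of $\lambda$. Then
$\operatorname{Re}\mu\ne0$, and exchanging the two roles gives $\mu=\pm\lambda$. The
choice $\mu=\bar\lambda$ shows that $\lambda$ is real. Finally, $te^{\mu t}\notin\g$
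because $[e^{\mu t},te^{\mu t}]=e^{2\mu t}$. Thus $\g$ is one of the last two spaces in
\eqref{eq:list}.

Third, suppose that $t\notin\g$ and $\Lambda\subset i\R$, so that $\Lambda=-\Lambda$. No
$te^{\lambda t}$ lies in $\g_\C$, because $[e^{-\lambda t},te^{\lambda t}]=1+2\lambda t$.
As $\g$ contains a non-constant function, there is a least $\omega>0$ with
$i\omega\in\Lambda$. Repeated subtraction of $i\omega$ from an element of $\Lambda$ in
the upper half-plane is allowed by \eqref{eq:sum}, and gives
$\Lambda\subset i\omega\mathbb Z$. Then every function in $\g$ is periodic. This
contradicts the presence of a non-constant monotone function, and \eqref{eq:list} is
proved.

In the first two spaces of \eqref{eq:list}, the non-negative derivatives are the
non-negative constants. In the third they are $ae^{\alpha t}$, and in the fourth
$ae^{\alpha t}+be^{-\alpha t}$, with $a,b\ge0$. By \eqref{eq:g}, we obtain (ii) or (iii).
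The examples below realize all cases.
\end{proof}

In particular, efficiency for three linearly independent functions $f$ implies efficiency
for all of them. The next corollary shows that most standard divergences are excluded,
and that the loss is not confined to special distributions.

\begin{corollary}
\label{cor:KL}
Let $f$ generate the KL-divergence or the Pearson divergence, in either direction, or any
other power divergence except the squared Hellinger distance. Under
Assumption~\ref{as:model}, $f\in\mathcal E_\rho$ holds only in link-free models.

If $\Theta$ has dimension $d<\infty$ and each $u_\theta$ takes more than $d$ values, then
there is an open dense subset of $\Theta$ on which $\Vc>\Ve$ for every pair with support
$\X$ and finite second moments.
\end{corollary}

\begin{proof}
For $f''(r)=r^{\gamma-2}$ we have $g'_{f,\rho}=r^{\gamma-1}+\rho r^\gamma$. The two
exponents are opposite only for $\gamma=1/2$. This proves the first assertion.

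The condition $g_{f,\rho}\circ u_\theta\in\Lt$ is the vanishing of all determinants
formed from the values of $g_{f,\rho}\circ u_\theta$ and $\nabla_\theta u_\theta$ at
$d+1$ points. These determinants are continuous in $\theta$ and analytic in $c$. The
condition therefore defines a closed set, which contains a set $\R\times B'$ with $B'$
open and non-empty if it has an interior point. That is impossible by the first
assertion, applied to the submodel $\R\times B'$. Outside this closed set,
\eqref{eq:loss} is positive by continuity and full support.
\end{proof}

The functions $f_{\alpha,\rho}$ depend on the sample sizes, whereas one usually chooses a
divergence without reference to them. Only one such choice is possible.

\begin{corollary}
\label{cor:hellinger}
Let $f\in\mathcal F$ and $\rho_1\ne\rho_2$. Suppose that for $j=1,2$ we have
$f\in\mathcal E_{\rho_j}$ in a model that satisfies Assumption~\ref{as:model} and is not
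link-free. The two models may differ. Then $f$ is a multiple of $(\sqrt r-1)^2$.
Conversely, this $f$ belongs to every $\mathcal E_\rho$ in case (iii) with $\alpha=1/2$.
\end{corollary}

\begin{proof}
Each function $r(1+\rho_jr)f''(r)$ lies in $\langle r^{\alpha_j},r^{-\alpha_j}\rangle$ for
some $\alpha_j\ge0$. Their ratio has a finite positive limit as $r\to\infty$, so
$\alpha_1=\alpha_2=:\alpha$. By taking linear combinations, both $rf''$ and $r^2f''$ lie
in $\langle r^\alpha,r^{-\alpha}\rangle$. Multiplication by $r$ raises exponents by one.
Hence $rf''$ is a multiple of $r^{-\alpha}$, and $1-\alpha=\alpha$. For the converse, note
that $2(\sqrt r-1)^2=\rho f_{1/2,\rho}+f_{-1/2,\rho}$.
\end{proof}

In the following examples $\X=[-1,1]$ unless stated otherwise.

\begin{example}[the extreme cases]
For $u=c+x$, the space $\Lt$ consists of constants, and (i) holds. For $u=c+\beta(x)$,
where $\beta$ ranges over the non-zero continuous functions with $\beta(0)=0$, we have
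(iv).
\end{example}

\begin{example}[exponential, additive and power models]
For $u=c+\beta x$ with $\beta\ne0$, we have $\Lt=\langle1,u\rangle$, which gives (ii) with
$\alpha=0$. The infinite-dimensional additive model $u=c+\beta_1(x_1)+\beta_2(x_2)$ on
$[-1,1]^2$ falls in the same case, since $t\in\g$ and $t^2\notin\g$. For $\alpha\ne0$,
the model $u=c-\alpha^{-1}\log(1+\beta x)$ with $0<|\beta|<1$ has
$\Lt=\langle1,r^\alpha\rangle$, which gives (ii) with exponent $\alpha$. Up to scale,
$f_{0,\rho}$ and $f_{-1,\rho}$ generate the mutual information and the skewed
KL-divergence of \cite[Examples~3 and 4]{KSS}.
\end{example}

\begin{example}[linear-fractional models]
Let
\[
 r(x)=e^c\left(\frac{1+\beta_1x}{1+\beta_2x}\right)^{1/\alpha},
 \qquad \beta_1,\beta_2\in(-1,1),\quad\beta_1\ne\beta_2.
\]
Then $\Lt=\langle1,r^\alpha,r^{-\alpha}\rangle$, and (iii) holds. For $\alpha=1/2$, the
conjugate estimator of the squared Hellinger distance is efficient for all sample
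proportions.
\end{example}

\section{Classification for three or more samples}
\label{sec:multi}
Density-ratio models for $k$ samples have been studied by Fokianos et al.~\cite{FKQS}.
Let the $j$th sample have density $p_j$ and size $\pi_jN$, where $\pi_j>0$ and
$\sum_j\pi_j=1$. The analogue of the $f$-divergence is the dissimilarity
$D_F=\int F(p_1,\dots,p_k)$ of Gy\"orfi and Nemetz \cite{GN}. We assume throughout that
$F$ is real-analytic, convex, homogeneous of degree one and not linear on $(0,\infty)^k$.
Adding a linear function to $F$ only shifts $D_F$ by a constant.

The vector $u=(\log p_1,\dots,\log p_k)$ is modeled up to a common additive function. It
therefore takes values in $W=\R^k/\R\one$, where $\one=(1,\dots,1)$. We keep
\eqref{eq:model}, now with $u_\theta:\X\to W$ and $c\in W$. Let $e_j\in W$ be the class of
the $j$th unit vector, and write $e^u$ for the componentwise exponential.

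The derivatives $F_j=\partial F/\partial p_j$ are homogeneous of degree zero, so
$F_j(e^u)$ is a function on $W$. The conjugate estimator is the sum over $j$ of the means
of $F_j(e^{\hat u})$ over the $j$th sample. On the scale $\sqrt N$, its leading term has
variance $\sum_j\pi_j^{-1}\mathrm V_j[F_j]$. Efficiency in the model is defined as before.
The role of $g_{f,\rho}$ is played by the vector field
\begin{align}
 G(u)=\sum_{j=1}^k\pi_j^{-1}F_j(e^u)\,e_j .
 \label{eq:G}
\end{align}
We define $\g$ by \eqref{eq:algebra}, with continuous maps $W\to W$ in place of $C(\R)$.
Appendix~1 shows that efficiency is equivalent to $G\in\g$.

\begin{assumption}
\label{as:multi}
We have $k\ge3$, the model is finite-dimensional and satisfies
Assumption~\ref{as:model}, and the range of each $u_\theta$ has non-empty interior in $W$.
\end{assumption}

For two samples of equal size, Theorem~\ref{thm:two} gives a continuum of symmetric
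divergences, generated by $f_{\alpha,1}+f_{-\alpha,1}$ with $\alpha\ge0$. The values
$\alpha=0,\frac12,1$ give the Jensen--Shannon divergence, the squared Hellinger distance,
and the arithmetic--geometric divergence of Taneja \cite{Tan}. With
$\bar p=k^{-1}\sum_jp_j$, their $k$-sample versions are
\[
 F_{\mathrm{JS}}=\sum_jp_j\log\frac{p_j}{\bar p},\qquad
 F_{\mathrm H}=\sum_{i<j}(\sqrt{p_i}-\sqrt{p_j})^2,\qquad
 F_{\mathrm{AG}}=\sum_j\bar p\log\frac{\bar p}{p_j}.
\]

\begin{theorem}
\label{thm:sym}
Let the $k\ge3$ sample sizes be equal, and let $F$ be symmetric in its arguments. The
conjugate estimator of $D_F$ is efficient in some model satisfying
Assumption~\ref{as:multi} if and only if $F$ is, up to a linear term, a positive multiple
of $F_{\mathrm{JS}}$, $F_{\mathrm H}$ or $F_{\mathrm{AG}}$.
\end{theorem}

The model itself is not assumed to be symmetric. The next theorem drops the symmetry of
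$F$ and lets the sample proportions vary.

\begin{theorem}
\label{thm:design}
There is a model satisfying Assumption~\ref{as:multi} in which the conjugate estimator of
$D_F$ is efficient for all proportions $(\pi_1,\dots,\pi_k)$ if and only if, up to a
linear term,
\[
 F=\sum_{i<j}\gamma_{ij}(\sqrt{p_i}-\sqrt{p_j})^2,\qquad\gamma_{ij}\ge0.
\]
This form is already forced by efficiency for $k$ choices of proportions whose vectors
$(\pi_1^{-1},\dots,\pi_k^{-1})$ are linearly independent.
\end{theorem}

Necessity is proved in Appendices~2 and 3. The following example proves sufficiency in
both theorems.

\begin{example}[exponential, square and linear families]
Let $\X$ be the closed unit ball of $\R^n$ with $n\ge k-1$, and let $\beta_1,\dots,\beta_k$
range over affinely independent points of its interior.

In the model $u_j=c_j+\beta_j^Tx$, with $\beta_k=0$ fixed, we have $u_\theta\in\Lt$. For
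$F_{\mathrm{JS}}$ and equal sizes, $G(u)=ku$, so $G\in\g$.

Next, let $u_j=c_j+\alpha^{-1}\log(1+\beta_j^Tx)$. Then $\Lt$ contains
$\ell(x)(1+\beta_j^Tx)^{-1}e_j$ for every affine function $\ell$. Hence $\g$ contains all
fields $e^{\alpha(u_i-u_j)}e_j$. For $\alpha=1$, their span contains the field $G$ of
$F_{\mathrm{AG}}$ with equal sizes. For $\alpha=1/2$, it contains the field $G$ of every
$F$ in Theorem~\ref{thm:design}, for all proportions.

These models satisfy Assumption~\ref{as:multi}. The derivative of $u_\theta$ in $x$ at the
origin is onto $W$, by affine independence. Condition (c) is clear for the first model.
For the second, suppose that $\dot c_j+\alpha^{-1}\dot\beta_j^Tx/(1+\beta_j^Tx)$ does not
depend on $j$. The Taylor terms of orders $0$, $1$ and $2$ show in turn that $\dot c=0$
in $W$, that the $\dot\beta_j$ are equal, and that they vanish.
\end{example}

\section{Conclusion}
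\label{sec:conclusion}
We have determined for which divergences a density-ratio model can leave the variance of
the conjugate estimator unimprovable. Outside link-free models, they are generated by the
functions $af_{\alpha,\rho}+bf_{-\alpha,\rho}$. For any other analytic $f$, including
that of the KL-divergence, one has to choose between efficiency and the lower-bound
property. The squared Hellinger distance is the only divergence for which this choice can
be avoided at all sample proportions.

For three or more samples, we have not classified the non-symmetric dissimilarities at a
single choice of proportions. Infinite-dimensional models also remain open in that
setting, since the theorem of Schwartz is specific to one variable.

\appendix
\section*{Appendix 1}
\subsection*{Proofs of Lemmas \ref{lem:loss} and \ref{lem:lie}}
We treat all $k\ge2$ together, in the notation of Section~\ref{sec:multi}. For $k=2$ we
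identify $W$ with $\R$ by $u\mapsto u_{\mathrm n}-u_{\mathrm d}$, and then
$G=g_{f,\rho}/\pi_{\mathrm n}$. Under Assumption~\ref{as:model} for $k=2$, or
Assumption~\ref{as:multi} for $k\ge3$, the vectors $e^{u_\theta(x)}$, $x\in\X$, span
$\R^k$. Here we represent elements of $W$ by vectors with sum zero.

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Give $\mathcal H=\bigoplus_jL^2(p_j)$ the inner product
$\langle S,S'\rangle=\sum_j\pi_j\mathrm E_j[S_jS_j']$. Let $\mathcal C$ be the subspace of
constants. Let $\mathcal K\supset\mathcal C$ be the closure of the set of functions
$h+s\one$, where $h\in\Lt$ and $s$ is bounded and scalar.

A path in the model moves $\theta$, tilts the common baseline, and renormalizes each
density. Its score is a centered version of $h+s\one$, so the tangent space is
$\mathcal K\ominus\mathcal C$. The derivative of $D_F$ along a score $S$ is
$\sum_j\mathrm E_j[F_jS_j]=\langle\Gamma,S\rangle$, where $\Gamma_j=F_j/\pi_j$. The
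information bound is the squared norm of the projection of $\Gamma$ onto
$\mathcal K\ominus\mathcal C$. The variance of the conjugate estimator is the squared norm
of its projection onto $\mathcal H\ominus\mathcal C$. Their difference is the squared
distance from $\Gamma$ to $\mathcal K$. Pointwise minimization over $s$ turns it into
\begin{align}
 \inf_{h\in\Lt}\int\sum_{i<j}\frac{\pi_i\pi_jp_ip_j}{\sum_l\pi_lp_l}
 \{(\Gamma_i-\Gamma_j)-(h_i-h_j)\}^2 .
 \label{eq:lossk}
\end{align}
For $k=2$, multiplication by $m/N=\pi_{\mathrm n}\pi_{\mathrm d}$ gives \eqref{eq:loss}.
The class of $\Gamma$ in $W$ is $G\circ u_\theta$, so $G\in\g$ implies efficiency.

Conversely, assume efficiency and fix $\theta$. Let $\nu$ be a compactly supported finite
measure with values in the dual space $W^*$ that annihilates $\Lt$. By
Remark~\ref{rem:closed} and the Hahn--Banach and Riesz theorems, it suffices to show that
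$\nu$ annihilates $G\circ u_\theta$.

Choose $x_1,\dots,x_k$ such that the vectors $e^{u_\theta(x_l)}$ form a basis. The set of
$z\in\R^k$ for which $e^{-z}$ has positive coordinates in this basis is open and
non-empty. For such $z$ and small $\varepsilon>0$, we have
\[
 e^{-z}=\varepsilon\int e^{u_\theta}\,d|\nu|+\sum_la_le^{u_\theta(x_l)}
 \qquad\text{with all }a_l>0.
\]
Put $\tau=\varepsilon|\nu|+\sum_la_l\delta_{x_l}$. The measures
$e^{u_{\theta,j}+z_j}d\tau$ are compactly supported probability measures. They belong to
the model, with the intercept shifted by $z$ and with the same space $\Lt$. By
\eqref{eq:lossk}, $G(u_\theta+z)$ lies in the closure of $\Lt$ in $L^2(\tau;W)$. Since
$|\nu|\le\tau/\varepsilon$, it follows that $\int G(u_\theta+z)\cdot d\nu=0$. This
integral is real-analytic in $z$ and vanishes on an open set. Hence it vanishes at $z=0$.
\end{proof}

For smooth vector fields $Y,Z$ on $W$, the bracket is $[Y,Z]=DZ\,Y-DY\,Z$.

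\begin{proof}[Proof of Lemma \ref{lem:lie}]
The statements on constants and translations follow from the free intercept, and
closedness follows from Remark~\ref{rem:closed}. Let $Y,Z\in\g$ be smooth, and fix
$\theta$. Define $\zeta$ by $Du_\theta[\zeta]=Z\circ u_\theta$, put
$\theta_t=\theta+t\zeta$, and define $\xi_t$ by $Du_{\theta_t}[\xi_t]=Y\circ u_{\theta_t}$.
Uniformly on compact sets,
\begin{align*}
 Du_{\theta_t}[\xi_t-\xi_0]
 &=Y\circ u_{\theta_t}-Y\circ u_\theta-(Du_{\theta_t}-Du_\theta)[\xi_0]\\
 &=t\,\{(DY\,Z)\circ u_\theta-D^2u_\theta[\zeta,\xi_0]\}+o(t).
\end{align*}
For small $t$, condition (c) holds at $\theta_t$ with the same $K$ and with $\kappa/2$.
Thus $\xi_t-\xi_0=O(t)$, and the left-hand side equals $Du_\theta[\xi_t-\xi_0]+O(t^2)$.
Since $\Lt$ is closed, the expression in braces belongs to $\Lt$. Exchange $Y$ and $Z$ and
subtract. The second derivatives cancel, and $[Y,Z]\circ u_\theta\in\Lt$.
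\end{proof}

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{thm:sym}}
We begin with facts that are used again in Appendix~3. Elements of the complexified dual
$W^*_\C$ are written as vectors $a\in\C^k$ with sum zero. We have
\begin{align}
 [e^{a\cdot u}v,\,e^{b\cdot u}w]=e^{(a+b)\cdot u}\{(b\cdot v)w-(a\cdot w)v\}.
 \label{eq:bracket}
\end{align}

\begin{lemma}
\label{lem:finite}
Under Assumption~\ref{as:multi}, $\g$ is a finite-dimensional Lie algebra of analytic
vector fields. Suppose that $e^{a\cdot u}v\in\g_\C$, where $a\ne0$ and $v\ne0$.
\begin{description}
 \item[{\rm (a)}] If $\g_\C$ contains a linear field $Au$, then $a\cdot Au\equiv0$.
 \item[{\rm (b)}] If $e^{b\cdot u}w\in\g_\C$ with $w\ne0$, then $b\cdot v+n\,a\cdot v=0$
  for some integer $n\ge-1$. If $v$ and $w$ are linearly independent, one can take
  $n\ge0$.
\end{description}
\end{lemma}

\begin{proof}
Let $O$ be an open ball in the range of some $u_\theta$. The restrictions to $O$ of the
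smooth elements of $\g$ form a space of dimension at most $\dim\Lt$. It is stable under
partial derivatives, which are brackets with constants. A basis therefore solves a linear
first-order system with constant coefficients, and is analytic. By translation invariance,
all smooth elements of $\g$ are analytic on $W$. They are determined by their restrictions
to $O$, so they form a finite-dimensional space. By mollification this space is dense in
$\g$, and hence equal to it.

For (a), put $\ell(u)=a\cdot Au$. Bracketing $e^{a\cdot u}v$ with $Au$ a total of $n$
times gives $e^{a\cdot u}(\ell^nv+\text{terms of lower degree})$. These fields are
linearly independent unless $\ell=0$.

For (b), bracket $e^{b\cdot u}w$ with $e^{a\cdot u}v$ a total of $M$ times. The result is
$e^{(b+Ma)\cdot u}w_M$, and $w_M=0$ for large $M$ by finite dimensionality. By
\eqref{eq:bracket}, $w_M=\prod_{n=0}^{M-1}(b\cdot v+n\,a\cdot v)\,w$ modulo $\C v$. This
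settles the independent case. If $w=v$, then
$w_M=\prod_{n=-1}^{M-2}(b\cdot v+n\,a\cdot v)\,v$.
\end{proof}

A finite-dimensional space of functions that is stable under partial derivatives is the
sum of their joint generalized eigenspaces. The eigenspace of \emph{weight} $a$ consists
of functions $e^{a\cdot u}P(u)$ with $P$ polynomial. If it contains one with $P$ of degree
$n$, then it contains one of each lower degree.

\begin{proof}[Proof of necessity in Theorem \ref{thm:sym}]
We drop the factor $k$ in \eqref{eq:G}, so that $G_j=F_j(e^u)$. Let $\h\subset\g_\C$ be
the Lie algebra generated by $G$ and the constants $W_\C$. The symmetric group acts on
vector fields by $(\sigma Y)(u)=\sigma Y(\sigma^{-1}u)$. It fixes $G$, and so acts on $\h$
by automorphisms. Its actions on $W_\C$ and $W_\C^*$ are irreducible and have no non-zero
fixed vector.

Use the coordinates $q_j=e^{u_j}/\sum_ie^{u_i}$ on the open simplex. There
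$\dd F=\sum_jG_j\,\dd q_j$, and this form determines $F$ up to a multiple of $\sum_jp_j$.
The form is closed, and $\dd q_j=\sum_iq_iq_j\,\dd(u_j-u_i)$. Therefore
\begin{align}
 0=\sum_j\dd G_j\wedge\dd q_j=\sum_{i<j}q_iq_j\,\dd(G_i-G_j)\wedge\dd(u_i-u_j).
 \label{eq:closed}
\end{align}

\emph{Step 1: polynomial fields.} Suppose that zero is the only weight of $\h$. Then each
$G_i-G_j$ is a polynomial. The functions $e^{u_i+u_j}$ are linearly independent over the
polynomials, so each term on the right of \eqref{eq:closed} vanishes. Thus
$G_i-G_j=\varphi_{ij}(u_i-u_j)$. For distinct $i,j,l$ we get
$\varphi_{ij}(s)+\varphi_{jl}(t)=\varphi_{il}(s+t)$ for all $s,t$. Hence the
$\varphi_{ij}$ are affine with a common slope $\gamma$, and symmetry gives
$G(u)=\gamma u$. Then $\dd F=\gamma\sum_j\log q_j\,\dd q_j$, which yields
$F_{\mathrm{JS}}$.

From now on $\h$ has a non-zero weight. Its weights span $W_\C^*$ by irreducibility. By
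Lemma~\ref{lem:finite}(a), $\h$ contains no non-zero linear field, so its space of weight
zero is $W_\C$. Thus $W_\C$ is abelian and self-normalizing, and is a Cartan subalgebra.

\emph{Step 2: $\h$ is semisimple.} Otherwise, the last non-zero term $I$ of the derived
series of the radical is an abelian ideal that is invariant under permutations. It
contains a field $e^{a\cdot u}v$ with $v\ne0$.

If $a=0$, then $W_\C\subset I$ by irreducibility. For a field $e^{b\cdot u}w\in\h$ with
$b,w\ne0$, the ideal then also contains $[W_\C,e^{b\cdot u}w]=\C e^{b\cdot u}w$, and is
not abelian.

If $a\ne0$, the field commutes with all its permutations. By \eqref{eq:bracket},
$(\sigma a\cdot v)\,\sigma v=(a\cdot\sigma v)\,v$. Whenever $\sigma a\cdot v\ne0$, the
vector $\sigma v$ is a non-zero multiple of $v$, and hence $\sigma a\cdot v=a\cdot v$. So
each of the numbers $\sigma a\cdot v$ is $0$ or $a\cdot v$. Their sum is zero, so all of
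them vanish. The vectors $\sigma a$ span $W_\C^*$, and we obtain the contradiction $v=0$.

\emph{Step 3: the roots.} The non-zero weights are now the roots of a complex semisimple
Lie algebra. Hence each root space is spanned by one field $Y_a=e^{a\cdot u}v_a$, the
negative of a root is a root, and $a\cdot[Y_a,Y_{-a}]\ne0$ \cite[Sections~8 and 15]{Hum}.
By \eqref{eq:bracket}, the last number is $-2(a\cdot v_a)(a\cdot v_{-a})$. We may
therefore normalize $v_a$ by $a\cdot v_a=-1$. Let $\Sigma$ be the set of the vectors
$v_a$. It is invariant under permutations.

By Lemma~\ref{lem:finite}(b), for roots $a,b$ the number $b\cdot v_a$ is an integer not
less than $-1$. It equals $-1$ only if $v_a$ and $v_b$ are parallel, and the normalization
then gives $v_a=v_b$. Applying this to both $b$ and $-b$, we find
\begin{align}
 b\cdot v_b=-1,\qquad b\cdot v_{-b}=1,\qquad
 b\cdot v=0\ \text{ for all other }v\in\Sigma.
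 \label{eq:incidence}
\end{align}
Consider the graph on $\Sigma$ with edges $\{v_b,v_{-b}\}$. It has no isolated vertex, so
it has at most $|\Sigma|/2$ components. Its signed incidence vectors therefore span a
space of dimension at least $|\Sigma|/2$. By \eqref{eq:incidence}, they lie in the image of
$W_\C^*$ under $b\mapsto(b\cdot v)_{v\in\Sigma}$. Thus $|\Sigma|\le2k-2$.

A non-zero vector of $W_\C$ whose entries have multiplicities $k_1,\dots,k_s$ has an orbit
of size $k!/(k_1!\cdots k_s!)$. This equals $k$ for the pattern $(k-1,1)$. It is at least
$\binom k2$ for the other patterns with $s=2$, and at least $k(k-1)$ for $s\ge3$.
Consequently $\Sigma$ is a single orbit. For some complex $\alpha\ne0$, either
$\Sigma=\{e_j/\alpha\}_{j=1}^k$, or $k=4$ and $\Sigma=\{\pm z_l/\alpha\}_{l=1}^3$, where
\[
 z_1=(1,1,-1,-1),\qquad z_2=(1,-1,1,-1),\qquad z_3=(1,-1,-1,1).
\]
In both cases, \eqref{eq:incidence} shows that the permutations act transitively on the
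fields $Y_a$. Since $G$ is symmetric and non-constant, it is a non-zero multiple of
$\sum_aY_a$.

\emph{Step 4: the exceptional orbit does not occur.} Write $u=\sum_lt_lz_l$. By
\eqref{eq:incidence}, the roots are $\pm\alpha t_l$, and $G$ is a multiple of
$\sum_l\sinh(\alpha t_l)z_l$. We have $\dd(z_l\cdot q)=\sum_{l'}C_{ll'}\dd t_{l'}$, where
$C_{ll'}$ is the covariance of $z_l$ and $z_{l'}$ under the probability vector $q$. The
coefficient of $\dd t_1\wedge\dd t_2$ in \eqref{eq:closed} gives
\[
 \{\cosh(\alpha t_1)-\cosh(\alpha t_2)\}\,C_{12}\equiv0 .
\]
Both factors are analytic. Neither vanishes identically, since $C_{12}=\tanh t_3$ at
$t_1=t_2=0$. This is a contradiction.

\emph{Step 5: the exponent.} We are left with $\Sigma=\{e_j/\alpha\}$. By
\eqref{eq:incidence}, the root fields are the multiples of $e^{\alpha(u_i-u_j)}e_j$ with
$i\ne j$. Since $\sum_je_j=0$ in $W$, we may take $G_j=\gamma Sq_j^{-\alpha}$, where
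$S=\sum_iq_i^\alpha$ and $\gamma\ne0$. Then \eqref{eq:closed} reads
\[
 \dd S\wedge\sum_jq_j^{-\alpha}\,\dd q_j=0
\]
on the simplex. Thus the vectors $\one$, $(q_j^{\alpha-1})_j$ and $(q_j^{-\alpha})_j$ are
linearly dependent at each point of the simplex and, by scaling, at each point of
$(0,\infty)^k$. Power functions with distinct exponents are linearly independent, and
$k\ge3$. Hence two of the exponents $0$, $\alpha-1$ and $-\alpha$ coincide, that is,
$\alpha=1$ or $\alpha=1/2$.

For $\alpha=1$ we have $\dd F=\gamma\,\dd\sum_j\log q_j$, which yields $F_{\mathrm{AG}}$.
For $\alpha=1/2$ we have $\dd F=\gamma\,\dd(S^2)$, which yields $F_{\mathrm H}$, because
$F_{\mathrm H}=k-S^2$ on the simplex. In all three cases the multiple is positive, since
$F$ is convex and not linear.
\end{proof}

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{thm:design}}
\begin{proof}[Proof of necessity]
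The space $\g$ does not depend on the proportions. Linear combinations of the $k$ fields
\eqref{eq:G} therefore show that $F_j(e^u)e_j\in\g$ for each $j$. Let $\mathcal A$ be the
space of smooth complex functions $H$ on $(0,\infty)^k$, homogeneous of degree one, such
that $H_j(e^u)e_j\in\g_\C$ for all $j$. It contains $F$, and it is finite-dimensional by
Lemma~\ref{lem:finite} and Euler's identity $H=\sum_jp_jH_j$.

As a space of functions of $u=\log p\in\R^k$, $\mathcal A$ is translation-invariant, and
hence stable under partial derivatives. It is thus spanned by functions
$P(u)e^{\lambda\cdot u}$, and it contains $e^{\lambda\cdot u}$ for each of its weights
$\lambda$. Homogeneity gives $\sum_j\lambda_j=1$.

We first determine the weights. If $\lambda_i\ne0$, then
$e^{\lambda\cdot u-u_i}e_i\in\g_\C$. Suppose that $\lambda_i$ and $\lambda_j$ are both
non-zero, with $i\ne j$. The vectors $e_i$ and $e_j$ are independent because $k\ge3$. By
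Lemma~\ref{lem:finite}(b), $\lambda_i+n(\lambda_i-1)=0$ for some integer $n\ge0$. As
$\lambda_i\ne0$, we get $\lambda_i=n/(n+1)\ge1/2$. The entries of $\lambda$ sum to one,
so $e^{\lambda\cdot u}$ is either $p_i$ or $\sqrt{p_ip_j}$.

Next we exclude non-constant $P$. If one occurs, then $\mathcal A$ contains
$H=\ell(u)e^{\lambda\cdot u}$ for a non-zero linear function $\ell(u)=\sum_j\ell_ju_j$,
and homogeneity gives $\sum_j\ell_j=0$.

Let $H=\ell(u)p_i$, and choose $j\ne i$ with $\ell_j\ne0$. We have $H_i=\ell+\ell_i$ and
$H_j=\ell_je^{u_i-u_j}$. So $\g_\C$ contains both $\ell(u)e_i$ and $e^{u_i-u_j}e_j$,
contrary to Lemma~\ref{lem:finite}(a).

Let $H=\ell(u)\sqrt{p_ip_j}$, and put $a\cdot u=(u_i-u_j)/2$. Since
$\sqrt{p_ip_j}\in\mathcal A$, the fields $e^{-a\cdot u}e_i$ and $e^{a\cdot u}e_j$ lie in
$\g_\C$. Since $H_i=(\ell/2+\ell_i)e^{-a\cdot u}$, so does $\ell e^{-a\cdot u}e_i$. Now
\[
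 [\ell e^{-a\cdot u}e_i,\ e^{a\cdot u}e_j]=\tfrac12\,\ell(u)(e_j-e_i)-\ell_je_i .
\]
Hence $\g_\C$ contains the linear field $\ell(u)(e_i-e_j)$. As $a\cdot(e_i-e_j)=1$, this
again contradicts Lemma~\ref{lem:finite}(a).

It follows that $F$ has the stated form with real coefficients $\gamma_{ij}=\gamma_{ji}$.
Convexity requires
$\partial^2F/\partial p_i^2=\frac12p_i^{-3/2}\sum_{j\ne i}\gamma_{ij}\sqrt{p_j}\ge0$ for
all $p$. Therefore every $\gamma_{ij}$ is non-negative.
\end{proof}

\end{document}
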